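# A fluctuation-based inference method for learning critical particle systems from a single trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the path of one particle on $[0,T]$ reveals about a stationary system of $N$ weakly interacting diffusions. In the mean-field limit, this path depends on the confining potential $V$ and the interaction potential $W$ only through one effective potential, and it does not depend on $N$. We show that the finite system behaves differently when the minimizers of the free energy are degenerate, as at a continuous phase transition or in a phase with broken rotational symmetry. We construct estimators of $V$, $W$ and $N$ that are consistent as soon as $T/\sqrt N\to\infty$. The result is nonparametric, holds in every dimension, and requires no assumption on the order or the multiplicity of the degeneracy. The threshold is sharp: if $T=O(\sqrt N)$, then $N$ cannot be estimated consistently even when $V$ and $W$ are known, and the presence of an interaction cannot be detected consistently.

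## 1 Introduction

Weakly interacting diffusions are standard models of synchronization, swarming and opinion formation, and there is a large literature on learning them from data. Most methods use all the particles [DH22, NPK26] or the solution of the mean-field PDE [NPR25]. When only one or a few particles can be tracked, the available techniques include eigenfunction estimators [PZ22], moment methods [PZ24, CGL24], online likelihood methods [SKP26], and the Fourier method of Pavliotis and Zanoni [PZ25]. These techniques rest on the mean-field limit, so the finite size of the system enters only as an error. The purpose of this paper is to show that, at a phase transition, it is a source of information.

Consider $N$ particles in $\mathbb R^d$ solving
$$
dX^i_t=-\nabla V(X^i_t)\,dt-\frac1N\sum_{j=1}^N\nabla W(X^i_t-X^j_t)\,dt+\sqrt{2\sigma}\,dB^i_t, \tag{1.1}
$$
where the $B^i$ are independent Brownian motions. The process $X=(X^1,\dots,X^N)$ is reversible with respect to the Gibbs measure
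$$
G_N\propto e^{-\mathcal H_N/\sigma},\qquad \mathcal H_N(x)=\sum_iV(x_i)+\frac1{2N}\sum_{i,j}W(x_i-x_j).
$$
We observe $Y_t=X^1_t$ for $t\in[0,T]$. The quadratic variation of $Y$ determines $\sigma$, while $V$, $W$ and $N$ are unknown.

**Assumption 1.1.** The potential $V$ is smooth with polynomially bounded derivatives, and $\nabla^2V\ge cI$ outside a compact set for some $c>0$. The potential $W$ is an even Schwartz function. The initial law is $G_N$.

The equilibria of the mean-field system form the set $\mathcal M$ of global minimizers of the free energy
$$
F(\mu)=\sigma\int\mu\log\mu+\langle\mu,V\rangle+\tfrac12\langle\mu,W*\mu\rangle .
$$
This set is nonempty and weakly compact. Every $\rho\in\mathcal M$ solves the self-consistency equation
$$
\rho=\pi(\rho),\qquad \pi(m)=Z(m)^{-1}e^{-(V+W*m)/\sigma}, \tag{1.2}
$$
where $Z(m)$ is the normalization constant. A *soft mode* of $\rho$ is a nonzero signed measure $e$ that solves the linearized equation
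$$
e=A_\rho e,\qquad A_\nu e=-\sigma^{-1}\big(W*e-\langle\nu,W*e\rangle\big)\,\nu. \tag{1.3}
$$

**Assumption 1.2 (criticality).** Every $\rho\in\mathcal M$ has a soft mode.

*Remark 1.3.* Soft modes are the null directions of the Hessian of $F$. Assumption 1.2 therefore describes the point at which a continuous phase transition occurs. It also holds throughout any phase that breaks a rotational symmetry, so it does not always require fine tuning. Examples are given in Section 5.

As observed in [PZ25, Section 3.1], equation (1.2) is unchanged when $(V,W)$ is replaced by $(V-w*\rho,\,W+w)$. For this reason $V$ is assumed known in that work, whose authors also expect their estimator to deteriorate near a critical point. We ask whether criticality can instead remove the ambiguity.

A heuristic suggests that it can. Equation (1.3) does not contain $V$, so $\rho$ and one soft mode determine $W$, and then (1.2) determines $\nabla V$. Along a soft mode, the empirical measure moves by about $\sqrt{\ell/N}$ in a time $\ell\lesssim\sqrt N$. Over the same time, the observed particle samples this measure with error $\ell^{-1/2}$. The two quantities match when $\ell\asymp\sqrt N$.

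The time scale $\sqrt N$ of critical fluctuations goes back to Dawson [Daw83]; see also [CD12]. In the static Curie–Weiss model at criticality, chaos breaks down for blocks of $\sqrt N$ spins [GLS26]. These results treat specific models and do not concern inference. The closest statistical idea is due to De Lellis and Porfiri [DP22], who infer the size of a Vicsek flock from the slow diffusion of the heading of one unit. To our knowledge, neither the recovery of the potentials from critical fluctuations nor the threshold for the observation time has been obtained before.

Our contributions are the following.

- We construct estimators $\widehat V,\widehat W,\widehat N$ from the single path $Y$. They are consistent for every critical system when $\sqrt N\ll T\le e^N$ (Theorem 4.2).
- We prove that the scale $\sqrt N$ is optimal for every critical system (Theorem 4.3).
- We show that the empirical measure diffuses freely in some direction over times $o(\sqrt N)$, however singular the degeneracy is (Proposition 3.4). The proof uses resolution of singularities in place of a limit theorem for the critical fluctuations.

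**Outline.** Section 2 shows that one particle gives access to the covariance of the increments of the empirical measure. Section 3 bounds this covariance from below at criticality. Section 4 presents the estimators, their convergence analysis and the lower bounds. Section 5 contains examples, and Section 6 discusses open directions.

## 2 Collective fluctuations from a single trajectory

Fix an integer $s>d/2+2$. Let $\mathbb H=H^{-s}(\mathbb R^d)$, with norm $\|\cdot\|$. Its dual $H^s$ is an algebra, with norm $\|\cdot\|_s$. We view elements of $\mathbb H\otimes\mathbb H$ both as Hilbert–Schmidt operators on $\mathbb H$ and as bilinear forms on $H^s$.

The map $x\mapsto\delta_x\in\mathbb H$ has two bounded continuous derivatives. On probability measures, convergence in $\mathbb H$ is weak convergence. The map $\pi:\mathbb H\to\mathbb H$ is analytic, its derivatives are bounded on bounded sets, and $D\pi(m)=A_{\pi(m)}$. For probability measures $\nu,\nu'$, the operator $A_\nu$ is compact and $\|A_\nu-A_{\nu'}\|_{\rm op}\le C\|\nu-\nu'\|$.

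For a configuration $x$ we write
$$
\mu=\frac1N\sum_i\delta_{x_i},\qquad \mu^i=\mu-\frac1N\delta_{x_i},\qquad R=\mu-\pi(\mu),
$$
and we add a subscript $t$ when $x=X_t$. Under $G_N$, the conditional law of $x_i$ given the other particles is $\pi(\mu^i)$. By Sanov's theorem and Varadhan's lemma, for every $r>0$,
$$
\mathbb P\big(\operatorname{dist}(\mu,\mathcal M)>r\big)\le C_re^{-c_rN}. \tag{2.1}
$$
Constants never depend on $N$ or on the lengths of time intervals. We write $O_{L^p}(b)$ for a random variable whose $L^p$ norm is at most $Cb$.

Divide $[0,\tau]$ into intervals $I_j$ of length $\ell$. Let $h_j$ equal $-1$ on the first half of $I_j$, $+1$ on the second half, and $0$ elsewhere. Define
$$
c_j=\int h_j(t)\mu_t\,dt,\qquad \mathcal C(\ell,\tau)=\frac1\tau\sum_jc_j\otimes c_j .
$$
This covariance is not observable. We approximate it by
$$
\widetilde{\mathcal C}(\ell,\tau)=D(\ell,\tau)-D(\sqrt\ell,\tau),\qquad D(\ell,\tau)=\frac1\tau\sum_j\widetilde c_j\otimes\widetilde c_j,\qquad \widetilde c_j=\int h_j(t)\delta_{Y_t}\,dt .
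$$
Throughout, $1\le\ell\le\tau$ are powers of $4$. The statistic $D$ is an operator-valued Allan variance [All66]. Removing the noise by subtracting a second scale is an idea from high-frequency econometrics [ZMA05].

### 2.1 Convergence analysis for the approximated covariance

We begin with the Poisson equation for $L_\nu=\sigma\Delta-\nabla(V+W*\nu)\cdot\nabla$.

**Lemma 2.1.** *Under Assumption 1.1, the following holds uniformly over positive measures $\nu$ of mass at most one. The measure $\pi(\nu)$ satisfies a Poincaré inequality. The equation $-L_\nu u_\nu(x)=\delta_x-\pi(\nu)$ has an $\mathbb H$-valued solution with $\pi(\nu)$-mean zero, which is $C^2$ in $(\nu,x)$. Moreover, $\|\nabla u_\nu(x)\|\le C$ and*
$$
\int\big(\|u_\nu\|^2+\|\nabla^2u_\nu\|^2\big)\,d\pi(\nu)\le C,\qquad \int\big(\|\partial_nu_\nu\|^2+\|\nabla\partial_nu_\nu\|^2\big)\,d\pi(\nu)\le C\|n\|^2,
$$
*where $\partial_n$ is the derivative with respect to $\nu$ in the direction $n\in\mathbb H$.*

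*Proof.* The drift $b=-\nabla(V+W*\nu)$ satisfies
$$
(b(x)-b(y))\cdot(x-y)\le\min\{C|x-y|^2,\ C|x-y|-c|x-y|^2\}.
$$
Under this condition, [Ebe16] shows that the semigroup satisfies $\operatorname{Lip}(e^{tL_\nu}g)\le Ce^{-ct}\operatorname{Lip}(g)$ with uniform constants. By reversibility, this implies the Poincaré inequality. Set
$$
\langle u_\nu,g\rangle=\int_0^\infty\big(e^{tL_\nu}g-\langle\pi(\nu),g\rangle\big)\,dt .
$$
The bounds on $\nabla u_\nu$ and $u_\nu$ follow from $\operatorname{Lip}(g)\le C\|g\|_s$.

The weak form of the equation is a coercive problem on $H^1(e^{-V/\sigma})$ modulo constants, and its coefficients are analytic in $\nu$. Together with interior elliptic estimates, this gives the joint regularity.

Now differentiate the equation in $x$, or in the direction $n$. Since $\nabla u_\nu$ is bounded, we obtain Poisson equations whose right-hand sides have $L^2(\pi(\nu))$ norm at most $C$ and $C\|n\|$, respectively. Differentiating the normalization shows that $\partial_nu_\nu$ has mean $O(\|n\|)$. The energy estimate and the Poincaré inequality give the remaining bounds. ∎

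Set $U^i(x)=u_{\mu^i}(x_i)$. Conditioning on the other particles gives, for $j\ne i$,
$$
\|\nabla_iU^i\|\le C,\qquad U^i,\ \nabla_i^2U^i=O_{L^2}(1),\qquad \nabla_jU^i,\ \nabla_j\nabla_iU^i=O_{L^2}(N^{-1}). \tag{2.2}
$$

The next lemma shows that (1.2) holds approximately at every temperature, in the spirit of [Cha07]. Let $\mathbb E_i$ denote conditional expectation given all particles except the $i$-th.

**Lemma 2.2.** *Let $\Theta_i(x)\in\mathbb H$ be uniformly bounded and $C^1$, with $\nabla_j\Theta_i=O_{L^2}(N^{-1})$ for $j\neq i$. Under Assumption 1.1,*
$$
\frac1N\sum_i(\Theta_i-\mathbb E_i\Theta_i)=O_{L^2}(N^{-1/2}).
$$
*In particular, $R=O_{L^2}(N^{-1/2})$.*

*Proof.* Since $\nabla_j\log\pi(\mu^i)=O(N^{-1})$, the variables $\bar\Theta_i=\Theta_i-\mathbb E_i\Theta_i$ satisfy the same hypotheses. For $i\ne j$, the Poincaré inequality in $x_j$ gives
$$
\mathbb E(\bar\Theta_i,\bar\Theta_j)_{\mathbb H}=\mathbb E(\bar\Theta_i-\mathbb E_j\bar\Theta_i,\bar\Theta_j)_{\mathbb H}\le C/N .
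$$
Summing over $i,j$ proves the first claim. For the second, take $\Theta_i=\delta_{x_i}$ and use $\|\pi(\mu^i)-\pi(\mu)\|\le C/N$. ∎

We next recall the forward–backward decomposition of Lyons and Zheng [LZ88]. Let $\zeta$ be a $C^1$ vector field on $(\mathbb R^d)^N$ with real or $\mathbb H$-valued components, and let $w$ be a piecewise linear function of time. Put
$$
\mathcal D\zeta=\sigma\operatorname{div}\zeta-\nabla\mathcal H_N\cdot\zeta
$$
and
$$
S(w,\zeta)=\int w\,\zeta(X_t)\circ dX_t,\quad J(w,\zeta)=\int w\,\mathcal D\zeta(X_t)\,dt,\quad M^+(w,\zeta)=\sqrt{2\sigma}\int w\,\zeta(X_t)\cdot dB_t .
$$
Let $-M^-$ be the Itô integral $M^+$ computed for the reversed path and weight. The reversed process has the same law. Under reversal, $S$ changes sign and $J$ does not. Hence
$$
S=M^++J=M^--J=\tfrac12(M^++M^-). \tag{2.3}
$$
The $\mathbb H$-valued field $\nabla\mu$ has norm at most $CN^{-1/2}$, so Doob's inequality yields
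$$
\mathbb E\sup_{t\le\tau}\|\mu_t-\mu_0\|^2\le C\tau/N. \tag{2.4}
$$
Suppose that $v_j,v_j'$ are weights supported in $I_j$, with $|v_j||\zeta|\le\alpha$ and $|v_j'||\zeta'|\le\alpha'$. Then, with the same sign in both factors,
$$
\sum_jM^\pm(v_j,\zeta)\otimes M^\pm(v_j',\zeta')=2\sigma\sum_j\int v_jv_j'\,(\zeta\cdot\zeta')(X_t)\,dt+O_{L^2}\big(\alpha\alpha'\sqrt{\ell\tau}\big). \tag{2.5}
$$
Indeed, each product minus its bracket is a forward or backward martingale difference, and it is $O_{L^2}(\alpha\alpha'\ell)$ by the Burkholder–Davis–Gundy inequality.

Finally, let $w_j(t)=\operatorname{dist}(t,I_j^c)$. Integration by parts gives
$$
c_j=S(w_j,\nabla\mu)=\tfrac12(c_j^++c_j^-),\qquad c_j^\pm=M^\pm(w_j,\nabla\mu)=O_{L^2}(\ell^{3/2}N^{-1/2}). \tag{2.6}
$$
In particular, $\mathbb E\operatorname{tr}\mathcal C(\ell,\tau)\le C\ell^2/N$.

**Proposition 2.3.** *Under Assumption 1.1, if $\ell\le\sqrt N$, then*
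$$
\mathbb E\|\widetilde{\mathcal C}(\ell,\tau)-\mathcal C(\ell,\tau)\|_{\rm HS}\le C\big((\ell/\tau)^{1/2}+\ell^{-1/4}\big).
$$
*Moreover, if $L\asymp\sqrt N$, then $L^{-1}\int_0^L(\delta_{Y_t}-\mu_t)\,dt=O_{L^2}(N^{-1/4})$.*

*Proof.* Let $\zeta=(\nabla_1U^1,0,\dots,0)$, so that $\mathcal D\zeta=\pi(\mu^1)-\delta_{x_1}$. The integral $S(h_j,\nabla U^1)$ is a second difference of $U^1(X_t)$, hence $O_{L^2}(1)$. By (2.2) and (2.3), $S(h_j,\nabla U^1-\zeta)=O_{L^2}(\sqrt{\ell/N})$. Therefore $S(h_j,\zeta)=O_{L^2}(1)$.

Lemma 2.2 gives $\int h_j(\pi(\mu_t^1)-\mu_t)\,dt=O_{L^2}(1)$. Using (2.3), we obtain for both choices of sign
$$
b_j:=\widetilde c_j-c_j=\pm M^\pm(h_j,\zeta)+O_{L^2}(1). \tag{2.7}
$$
The same argument with the weight $\mathbf 1_{[0,L]}$ proves the second claim.

By (2.5) and (2.7),
$$
\frac1\tau\sum_jb_j\otimes b_j=\frac{2\sigma}\tau\int_0^\tau(\zeta\cdot\zeta)(X_t)\,dt+O_{L^1}\big((\ell/\tau)^{1/2}+\ell^{-1/2}\big).
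$$
For the cross terms, pair $c_j^\pm$ with the version of (2.7) that has the same sign. Since $\zeta$ acts on one particle only, $\zeta\cdot\nabla\mu=O(N^{-1})$, and so
$$
\frac1\tau\sum_jb_j\otimes c_j^\pm=O_{L^1}\Big(\frac\ell N+\frac{\ell}{\sqrt N}\sqrt{\frac\ell\tau}+\sqrt{\frac\ell N}\Big)=O_{L^1}\big((\ell/\tau)^{1/2}+\ell^{-1/2}\big).
$$
Up to this error, $D(\ell,\tau)-\mathcal C(\ell,\tau)$ is thus a time integral that does not depend on $\ell$. Subtract the same identity at scale $\sqrt\ell$ and use $\mathbb E\operatorname{tr}\mathcal C(\sqrt\ell,\tau)\le C\ell/N\le C/\ell$. ∎

We now normalize the covariance and introduce a weighted time average:
$$
\Sigma(\ell,\tau)=\frac{6N}{\sigma\ell^2}\,\mathcal C(\ell,\tau),\qquad [q]=\frac{12}{\ell^2\tau}\sum_j\int w_j(t)^2q(X_t)\,dt .
$$
Note that $[1]=1$. The second part of the next lemma is a pathwise form of Thomson's principle.

**Lemma 2.4.** *Let Assumption 1.1 hold.*

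*(i) Simultaneously for all $g\in H^s$,*
$$
\Sigma(g,g)\le[\langle\mu,|\nabla g|^2\rangle]+O_{L^2}\big((\ell/\tau)^{1/2}\big)\|g\|_s^2 .
$$

*(ii) Let $N\to\infty$ and $\tau/\ell\to\infty$. Let $\zeta=\zeta_N$ be real $C^1$ fields with $N|\zeta|^2\le C$ and $\sqrt{N\ell}\,\mathbb E|\mathcal D\zeta|\to0$. Then, for every fixed $g\in H^s$,*
$$
\Sigma(g,g)\ge\big[2N\nabla\langle\mu,g\rangle\cdot\zeta-N|\zeta|^2\big]-o_{\mathbb P}(1).
$$

*Proof.* Part (i) follows from (2.5) and $c_j\otimes c_j\le\frac12\sum_\pm c_j^\pm\otimes c_j^\pm$.

For (ii), put $b=\ell^{3/2}N^{-1/2}$. The variable $J(w_j,\zeta)$ has $L^1$ norm $o(b)$ by hypothesis, and $L^4$ norm $O(b)$ by (2.3). By interpolation, its $L^2$ norm is $o(b)$. Thus $s_j=S(w_j,\zeta)$ equals each of $M^\pm(w_j,\zeta)$ up to $o(b)$ in $L^2$. Now sum the inequality
$$
\langle c_j,g\rangle^2\ge\langle c_j^++c_j^-,g\rangle s_j-s_j^2
$$
over $j$, and apply (2.5) to each product with matching signs. ∎

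## 3 Soft modes at a degenerate minimizer

To apply Lemma 2.4(ii), we need vector fields that move the empirical measure and almost preserve $G_N$. We construct them first for a finite-dimensional reduced free energy, and then lift them to the particle system. Such reductions are classical in degenerate Laplace asymptotics [Bol87]. Assumptions 1.1 and 1.2 are in force throughout this section.

Fix $\rho\in\mathcal M$. The space $\ker(I-A_\rho)$ has finite dimension $k\ge1$. If $e$ belongs to it and $\varphi=-W*e/\sigma$, then $e=(\varphi-\langle\rho,\varphi\rangle)\rho$. We can therefore choose a basis $e_1,\dots,e_k$ with
$$
\langle e_a,\varphi_b\rangle=\operatorname{Cov}_\rho(\varphi_a,\varphi_b)=\delta_{ab}.
$$
Define the coordinates $z_a=z_a(\mu)=\langle\mu-\rho,\varphi_a\rangle$.

**Lemma 3.1.** *For $z$ near $0\in\mathbb R^k$, there are probability measures $\rho_z$ and functions $g_a(z)\in H^s$, analytic in $z$, with*
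$$
\rho_0=\rho,\qquad g_a(0)=\varphi_a,\qquad \operatorname{Cov}_{\rho_z}(g_a(z),\varphi_b)=\delta_{ab}.
$$
*The function $f(z)=(F(\rho_z)-F(\rho))/\sigma\ge0$ is analytic and satisfies $|\nabla f(z)|\le C|z|^3$. For $\mu$ close to $\rho$ and $z=z(\mu)$,*
$$
\|\mu-\rho_z\|+|\nabla f(z)|\le C\|R\|,\qquad \langle R,g_a(z)\rangle=\partial_af(z)+O(\|R\|^2). \tag{3.1}
$$

*Proof.* Let $\mathbb H_0=\{m\in\mathbb H:\langle m,\varphi_a\rangle=0\text{ for all }a\}$. Since $W$ is even, $\langle A_\rho m,\varphi_a\rangle=\langle m,\varphi_a\rangle$. By the Fredholm alternative, $I-A_\rho$ is an automorphism of $\mathbb H_0$. For $m\in\mathbb H_0$ and $z,\lambda\in\mathbb R^k$, set
$$
\Psi(z,m,\lambda)=\rho+z\cdot e+m-\pi(\rho+z\cdot e+m+\lambda\cdot e).
$$
At the origin, $\partial_z\Psi=0$, and the derivative in $(m,\lambda)$ is the isomorphism $(I-A_\rho)m-\lambda\cdot e$. The implicit function theorem gives analytic solutions $m(z),\lambda(z)=O(|z|^2)$ of $\Psi=0$. Put $\rho_z=\rho+z\cdot e+m(z)$. Then $z(\rho_z)=z$ and
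$$
\rho_z=\pi(\rho_z+\lambda\cdot e)\propto\exp\big(-(V+W*\rho_z)/\sigma+\lambda\cdot\varphi\big).
$$
Hence $\partial_af=\langle\partial_a\rho_z,\lambda\cdot\varphi\rangle=\lambda_a$, so $f$ is analytic and $O(|z|^3)$. Since $f\ge0$, its cubic part vanishes, which gives the bound on $\nabla f$.

The map $\Psi(z,\cdot,\cdot)$ is uniformly bi-Lipschitz near the origin, and $\Psi(z,\mu-\rho-z\cdot e,0)=R$. This proves the first estimate in (3.1).

Define $g_a=-\sigma^{-1}W*\partial_a\rho_z+\partial_a\lambda\cdot\varphi$. Then $\partial_a\rho_z=(g_a-\langle\rho_z,g_a\rangle)\rho_z$. This gives the covariance identity and
$$
\langle A_{\rho_z}m,g_a\rangle=-\sigma^{-1}\langle\partial_a\rho_z,W*m\rangle,\qquad m\in\mathbb H .
$$
The right-hand side equals $\langle m,g_a\rangle$ if $m\in\mathbb H_0$, and equals $\lambda_a$ if $m=\lambda\cdot e$. With $n=\mu-\rho_z\in\mathbb H_0$, Taylor's formula gives
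$$
R=n-A_{\rho_z}(n-\lambda\cdot e)+O(\|R\|^2).
$$
Pairing with $g_a$ proves the second estimate. ∎

The sublevel sets of $f$ may consist of thin curved valleys, such as those of $z_1^2z_2^2+|z|^{10}$, so not every soft mode need be slow at a typical point. The next lemma shows that one can always move in an almost radial direction while changing $f$ at a bounded relative rate.

We use Hironaka's theorem in the form employed for Laplace integrals [Ati70], [Wat09, Theorem 2.3]. If $h\not\equiv0$ is analytic near $0\in\mathbb R^k$ and $h(0)=0$, then there is a proper analytic map $\varpi$ from a $k$-dimensional manifold onto a neighborhood of $0$ with two properties. First, $\varpi$ is an isomorphism over $\{h\neq0\}$. Second, each point of $\varpi^{-1}(0)$ is the center of coordinates in which $h\circ\varpi$ and $\det D\varpi$ are monomials times nonvanishing analytic functions.

**Lemma 3.2.** *For every $\delta\in(0,1/4)$ there are a ball around $0$ and a constant $C$ such that, for every $N$, some smooth vector field $\xi$ on this ball satisfies*
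$$
|\xi(z)-z|\le\delta|z|+\frac CN,\qquad |\operatorname{div}\xi|\le C,\qquad f-\frac CN\le\xi\cdot\nabla f\le C\Big(f+\frac1N\Big).
$$

*Proof.* Apply the theorem to $h=|z|^2f$. If $f\equiv0$, use $h=|z|^2$ and ignore the statements about $f$ below.

By unique factorization, in a chart centered on $\varpi^{-1}(0)$ the functions $f\circ\varpi$ and $|\varpi|^2$ equal $y^\alpha$ and $y^{2\beta}$ up to nonvanishing factors. Each component of $\varpi$ is $O(|y^\beta|)$, hence divisible by $y^\beta$. Thus $\varpi=y^\beta n(y)$ with $n$ analytic and $n(0)\ne0$. Since $\varpi(0)=0$, some $\beta_i$ is positive. Since $f=O(|z|^4)$, we have $\alpha_i\ge4\beta_i$.

The field $\mathcal Y=\beta_i^{-1}y_i\partial_{y_i}$ satisfies
$$
\mathcal Y\varpi=\varpi+O(|y_i||\varpi|),\qquad \mathcal Y(f\circ\varpi)=(\alpha_i/\beta_i+O(y_i))\,f\circ\varpi .
$$
After shrinking the chart, we obtain
$$
|\mathcal Y\varpi-\varpi|\le\delta|\varpi|,\qquad f\circ\varpi\le\mathcal Y(f\circ\varpi)\le Cf\circ\varpi .
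$$
Because the Jacobian is a monomial times a nonvanishing factor, $\mathcal Y$ has bounded distributional divergence with respect to $|\det D\varpi|\,dy$.

All three properties survive gluing by a finite partition of unity near the compact set $\varpi^{-1}(0)$. By properness, the glued field is defined on the preimage of a ball. Its pushforward is defined almost everywhere on that ball and, by change of variables, has bounded distributional divergence. It satisfies the required inequalities without the terms $C/N$. Mollifying at scale $1/N$ on a smaller ball completes the proof. ∎

We now lift fields from $\mathbb R^k$ to $(\mathbb R^d)^N$. For $\mu$ near $\rho$, define
$$
\Xi_a=\frac1N\big(\langle\nabla_iU^i,g_a(z)\rangle\big)_{i=1}^N,\qquad \Gamma_{ab}=\sigma N\,\Xi_a\cdot\nabla z_b,\qquad \chi_a=\langle u_\rho,\varphi_a\rangle .
$$
The map $(\nu,x)\mapsto\nabla u_\nu(x)$ is bounded and continuous. Hence, along any configurations with $N\to\infty$ and $\mu\to\rho$, and for any fixed $g\in H^s$,
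$$
N\Xi_a\cdot\nabla\langle\mu,g\rangle\to\langle\rho,\nabla\chi_a\cdot\nabla g\rangle,\qquad N\Xi_a\cdot\Xi_b\to\langle\rho,\nabla\chi_a\cdot\nabla\chi_b\rangle,\qquad \Gamma\to I. \tag{3.2}
$$
The last limit uses $\sigma\langle\rho,\nabla\chi_a\cdot\nabla\varphi_b\rangle=\operatorname{Cov}_\rho(\varphi_a,\varphi_b)$.

Fix $\delta$. Take $r$ so small that Lemmas 3.1 and 3.2 apply on the ball $B(\rho,r)\subset\mathbb H$, and that $|\Gamma-I|\le1/2$ there for large $N$. Let $\theta\in[0,1]$ be a smooth function of $\|\mu-\rho\|^2$ that equals $1$ on $B(\rho,r/2)$ and is supported in $B(\rho,r)$. For a smooth field $p$ defined on the corresponding range of $z$, put
$$
\zeta_p=\theta\sum_{a,b}p_a(z)(\Gamma^{-1})_{ab}\,\Xi_b .
$$
By construction,
$$
N|\zeta_p|^2\le C\theta^2|p(z)|^2,\qquad \sigma N\zeta_p\cdot\nabla z_a=\theta p_a(z). \tag{3.3}
$$

**Lemma 3.3.** *For large $N$,*
$$
\mathbb E\big|N\mathcal D\zeta_p-\theta\,(\operatorname{div}p-Np\cdot\nabla f)(z)\big|\le C\sup|p|,\qquad \mathbb E\big(\theta f(z)\big)\le C/N .
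$$

*Proof.* We have $\Gamma_{ab}=\langle N^{-1}\sum_i\Theta_i,g_a(z)\rangle$, where $\Theta_i=\sigma\nabla_iU^i\cdot\nabla\varphi_b(x_i)$. Integration by parts gives $\langle\mathbb E_i\Theta_i,g\rangle=\operatorname{Cov}_{\pi(\mu^i)}(g,\varphi_b)$. By (3.1), $\|\pi(\mu^i)-\rho_z\|\le C(\|R\|+N^{-1})$. Lemmas 2.2 and 3.1 and the bounds (2.2) therefore give, on $\{\mu\in B(\rho,r)\}$,
$$
\Gamma-I=O_{L^2}(N^{-1/2}),\qquad \nabla\Gamma=O_{L^2}(N^{-1/2}).
$$
The Poisson equation, the bound $|\nabla z|\le CN^{-1/2}$ and (3.1) yield
$$
\mathcal D\Xi_a=-\langle R,g_a(z)\rangle+O(N^{-1})=-\partial_af(z)+O(\|R\|^2+N^{-1}).
$$
By the product rule and the definition of $\Gamma$,
$$
\mathcal D\zeta_p=\frac\theta N\operatorname{div}p+\theta\sum_{a,b}p_a(\Gamma^{-1})_{ab}\mathcal D\Xi_b+\sigma\sum_{a,b}p_a\nabla(\theta\Gamma^{-1})_{ab}\cdot\Xi_b .
$$
The last term is $O_{L^1}(\sup|p|/N)$. The middle term equals $-\theta p\cdot\nabla f$ up to an error of the same order, because $|\Gamma-I||\nabla f|\le C|\Gamma-I|\|R\|$. This proves the first estimate.

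For the second, take $p=\xi$ from Lemma 3.2 and use $\mathbb E\mathcal D\zeta_p=0$, which follows from (2.3). ∎

We can now prove that the empirical measure moves, and that it attains the upper bound of Lemma 2.4(i) in some direction.

**Proposition 3.4.** *Let Assumptions 1.1 and 1.2 hold, and let $N\to\infty$.*

*(i) There is $c>0$ such that $\mathbb P(\|\Sigma(\ell,\tau)\|_{\rm op}\ge c)\to1$ whenever $\ell=o(\sqrt N)$ and $\tau/\ell\to\infty$.*

*(ii) Let $L\asymp\sqrt N$ be a power of $4$. Let $\mathcal K\subset\{4^{40^i}:i\ge0\}$ satisfy $\min\mathcal K\to\infty$, $|\mathcal K|\to\infty$ and $\max\mathcal K\le\log L$. Put $\Sigma_K=\Sigma(L/K,LK^7)$. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, with probability tending to one, some $K\in\mathcal K$ and some $g\ne0$ satisfy*
$$
\Sigma_K(g,g)\ge(1-\varepsilon)\langle\mu_0,|\nabla g|^2\rangle+c\|g\|_s^2 .
$$

*Proof.* Fix $\rho\in\mathcal M$. Let $\psi\in[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a unit vector $v\in\mathbb R^k$ and a radius $\kappa$ with $N^{-1/4}\le\kappa\to0$, define
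$$
p_v(z)=\psi(|z|/\kappa)\,v+\big(1-\psi(|z|/\kappa)\big)\frac{v\cdot z}{|z|^2}\,\xi(z).
$$
For large $N$ we have $|\xi-z|\le2\delta|z|$ when $|z|\ge\kappa$. Lemmas 3.1 and 3.2 give
$$
|p_v|\le2,\qquad |\operatorname{div}p_v|\le C/\kappa,\qquad |p_v\cdot\nabla f|\le C\kappa^3+C(f+N^{-1})/\kappa .
$$
By Lemma 3.3,
$$
\mathbb E|\mathcal D\zeta_{p_v}|\le C\big(\kappa^3+(N\kappa)^{-1}\big)\le C\kappa^3 .
$$
Thus Lemma 2.4(ii) applies to $\zeta_{p_v}$ whenever $\kappa^3\sqrt{N\ell}\to0$.

(i) Take $\delta=1/8$ and $\kappa=N^{-1/4}$. For the coordinate vectors $v_1,\dots,v_k$ we have $\sum_av_a\cdot p_{v_a}\ge1/2$. Apply Lemma 2.4(ii) with $g=\varphi_a$ and $\zeta=t\zeta_{p_{v_a}}$. By (3.3),
$$
\sum_a\Sigma(\varphi_a,\varphi_a)\ge(t/\sigma-Ct^2)[\theta]-o_{\mathbb P}(1).
$$
A small fixed $t>0$ gives $\|\Sigma\|_{\rm op}\ge c_\rho[\theta]-o_{\mathbb P}(1)$. Cover $\mathcal M$ by finitely many balls $B(\rho,r/4)$. By (2.1) and stationarity, the corresponding averages $[\theta]$ sum to at least $1-o_{\mathbb P}(1)$. This proves (i).

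(ii) Write $\chi_v=\sum_av_a\chi_a$, where $v_a$ are now the components of $v$. The energy $\langle\rho,|\nabla\chi_v|^2\rangle$ is bounded below on the unit sphere. Choose $\widetilde\chi_a\in C_c^\infty$ with $\nabla\widetilde\chi_a$ close to $\nabla\chi_a$ in $L^2(\rho)$, and then choose $\delta$ small. In this way we obtain $c>0$ such that, for $|v|=1$ and $|v'-v|\le4\delta$,
$$
\big\langle\rho,\,2\nabla\widetilde\chi_v\cdot\nabla\chi_{v'}-|\nabla\chi_{v'}|^2\big\rangle\ge(1-\varepsilon)\langle\rho,|\nabla\widetilde\chi_v|^2\rangle+3c .
$$
By (3.2), we may take $r$ so small that, for large $N$,
$$
2N\nabla\langle\mu,\widetilde\chi_v\rangle\cdot\zeta_{p_v}-N|\zeta_{p_v}|^2\ge(1-\varepsilon)\langle\mu_0,|\nabla\widetilde\chi_v|^2\rangle+2c \tag{3.4}
$$
whenever $\mu,\mu_0\in B(\rho,r/2)$ and $|p_v(z)-v|\le4\delta$. Cover $\mathcal M$ by finitely many balls $B(\rho,r/4)$, say $M$ of them. For each ball, fix a finite $\delta$-net of unit vectors.

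It remains to keep $p_v(z_t)$ close to $v$. The annuli
$$
\mathcal A_K=\{K^{1/8}\le N^{1/4}|z|\le K^4\},\qquad K\in\mathcal K,
$$
are disjoint. Hence there is a deterministic $K\in\mathcal K$ such that $\mathbb P(z\in\mathcal A_K)\le M/|\mathcal K|\to0$ in each of the $M$ coordinate systems. By stationarity, $[\mathbf 1_{\{z\in\mathcal A_K\}}]=o_{\mathbb P}(1)$.

Take $\kappa=K^{1/8}N^{-1/4}$. Then $\kappa^3\sqrt{NL/K}\asymp K^{-1/8}\to0$, so Lemma 2.4(ii) holds simultaneously for our finitely many pairs $(\widetilde\chi_v,\zeta_{p_v})$. By (2.1) and (2.4), with probability tending to one, $\mu_0$ lies in one of the balls $B(\rho,r/4)$ and
$$
\sup_{t\le LK^7}\|\mu_t-\mu_0\|\le K^{15/4}N^{-1/4}.
$$
Pick $v$ in the net within $\delta$ of $z_0/|z_0|$, or arbitrarily if $z_0=0$. At a time when $z_t\notin\mathcal A_K$, there are two cases.

- If $|z_t|<\kappa$, then $p_v(z_t)=v$.
- If $|z_t|>K^4N^{-1/4}$, then the directions of $z_t$ and $z_0$ differ by $O(K^{-1/4})$. Thus $z_t/|z_t|$ is within $2\delta$ of $v$, and $|p_v(z_t)-v|\le4\delta$.

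So (3.4) holds at all such times. Its left-hand side is bounded at all times, and Lemma 2.4(ii) gives the claim with $g=\widetilde\chi_v$. ∎

## 4 Inference methodology

The estimators are defined in Algorithm 1. Its first step finds the unknown time scale $\sqrt N$ from the data. We replace $T$ by the largest power of $4$ not exceeding it. If a step is undefined, the output is arbitrary.

> **Algorithm 1: Estimation of $V$, $W$ and $N$**
>
> **Input:** the path $(Y_t)_{t\le T}$ and $\sigma$. **Output:** $\widehat V,\widehat W,\widehat N$.
>
> 1. Put $\omega(\ell)=(\ell/T)^{1/4}+\ell^{-1/8}$. Let $\widehat\ell$ be the smallest power of $4$ in $[(\log T)^{1/3},T]$ with $\|\widetilde{\mathcal C}(\ell,T)\|_{\rm HS}\ge\omega(\ell)$. Let $L$ be the largest power of $4$ not exceeding $\widehat\ell\,\omega(\widehat\ell)^{-1/2}$.
>
> 2. Put $K_*=\min\{(T/L)^{1/7},\log L\}$, $\mathcal K=\{4^{40^i}:i\ge0\}\cap[\log K_*,K_*]$ and $\eta=1/\min\mathcal K$. Compute
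> $$\widehat\rho=\frac1L\int_0^L\delta_{Y_t}\,dt,\qquad \widehat{\mathcal C}_K=\frac{6K^2}{\sigma L^2}\,\widetilde{\mathcal C}(L/K,LK^7),\quad K\in\mathcal K .$$
>
> 3. Define $\widehat N$ by
> $$\frac1{\widehat N}=\max_{K\in\mathcal K}\ \sup_{g\in H^s\setminus\{0\}}\frac{\widehat{\mathcal C}_K(g,g)}{\langle\widehat\rho,|\nabla g|^2\rangle+\eta\|g\|_s^2}.$$
>
> 4. Let $\widehat e\in\mathbb H$ be a unit eigenvector for the largest eigenvalue of $\widehat{\mathcal C}_{\min\mathcal K}$. Set
> $$\widehat W=\operatorname*{arg\,min}_{w\in H^s}\ \big\|\sigma\widehat e+(w*\widehat e-\langle\widehat\rho,w*\widehat e\rangle)\widehat\rho\,\big\|^2+\eta\|w\|_s^2 .$$
>
> 5. Set $\widehat V=-\sigma\log(\gamma_\eta*\widehat\rho)-\widehat W*\widehat\rho$, where $\gamma_\eta$ is the density of $\mathcal N(0,\eta I)$.

Step 4 is a regularized linear least squares problem for equation (1.3). It is well posed because $w*e\in C_0(\mathbb R^d)$ and $\|w*e\|_\infty\le\|w\|_s\|e\|$.

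### 4.1 Convergence analysis for the estimators

**Lemma 4.1.** *Let Assumptions 1.1 and 1.2 hold, and suppose that $T/\sqrt N\to\infty$ and $T\le e^N$. Then $\log(L/\sqrt N)$ is bounded in probability.*

*Proof.* Let $q(\ell)=\ell^2/(N\omega(\ell))$, so that $4^{7/4}\le q(4\ell)/q(\ell)\le4^{17/8}$. At the smallest admissible scale, $q\to0$ because $\log T\le N$. On the other hand, $q(\varepsilon\sqrt N)\to\infty$ for every $\varepsilon>0$.

For $\ell\le\sqrt N$, the error in Proposition 2.3 is at most $C\omega(\ell)^2$. Markov's inequality and (2.6) give, for $b>1$,
$$
\mathbb P\big(q(\widehat\ell)\le1/b\big)\le C\sum_{\ell:\,q(\ell)\le1/b}\big(q(\ell)+\omega(\ell)\big)\le C/b+o(1),
$$
where the sum is over admissible scales.

Let $\ell_+$ be the first scale with $q(\ell_+)\ge b$. Then $\ell_+=o(\sqrt N)$ and $\omega(\ell_+)\to0$. Propositions 2.3 and 3.4(i) give
$$
\|\widetilde{\mathcal C}(\ell_+,T)\|_{\rm HS}\ge(cb-o_{\mathbb P}(1))\,\omega(\ell_+).
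$$
For large $b$, it follows that $\mathbb P(\widehat\ell\le\ell_+)\to1$. Since $L^2/N\asymp q(\widehat\ell)$, the proof is complete. ∎

**Theorem 4.2.** *Let Assumptions 1.1 and 1.2 hold. Let $T=T_N$ be any sequence with $T/\sqrt N\to\infty$ and $T\le e^N$. Then, in probability as $N\to\infty$,*
$$
\frac{\widehat N}N\to1,\qquad \|\widehat W-W\|_{H^s}\to0,\qquad \sup_{|x|\le b}|\nabla\widehat V(x)-\nabla V(x)|\to0\quad\text{for every }b>0 .
$$

*Proof.* By Lemma 4.1, outside an event of arbitrarily small probability, $L$ takes a bounded number of values, all of order $\sqrt N$. It therefore suffices to treat a deterministic $L\asymp\sqrt N$. Then $\mathcal K$ satisfies the hypotheses of Proposition 3.4(ii), and $1/\log L\le\eta\to0$.

Proposition 2.3 gives $\mathbb E\|N\widehat{\mathcal C}_K-\Sigma_K\|_{\rm HS}\le CK^{-2}$. Summing over $\mathcal K$,
$$
\max_K\|N\widehat{\mathcal C}_K-\Sigma_K\|_{\rm HS}=O_{\mathbb P}(\eta^2). \tag{4.1}
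$$
By Proposition 2.3, (2.4) and Lemma 2.2, with probability tending to one,
$$
\sup_{t\le LK_*^7}\|\mu_t-\widehat\rho\|+\|R_0\|\le N^{-1/5}. \tag{4.2}
$$
We work on this event.

*The number of particles.* Probability measures are bounded in $H^{2-s}$, and $H^{s-1}$ is an algebra. Interpolation therefore gives
$$
|\langle\mu_t-\widehat\rho,|\nabla g|^2\rangle|\le C\|\mu_t-\widehat\rho\|^{1/2}\|g\|_s^2\le CN^{-1/10}\|g\|_s^2. \tag{4.3}
$$
Combining (4.1), (4.3) and Lemma 2.4(i), we get, uniformly in $K$ and $g$,
$$
N\widehat{\mathcal C}_K(g,g)\le\langle\widehat\rho,|\nabla g|^2\rangle+O_{\mathbb P}(\eta^2)\|g\|_s^2 .
$$
Hence $\mathbb P(N/\widehat N\le1)\to1$. Conversely, (4.1), (4.3) and Proposition 3.4(ii) give $\mathbb P(N/\widehat N\ge1-\varepsilon)\to1$ for every $\varepsilon>0$.

*The soft mode.* Let $K=\min\mathcal K$ and $\ell=L/K$, and let $t_j$ be the left endpoint of $I_j$. Since $D\pi(m)=A_{\pi(m)}$, the bound (4.2) implies
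$$
R_t-R_{t_j}=(I-A_{\widehat\rho})(\mu_t-\mu_{t_j})+O\big(N^{-1/5}\|\mu_t-\mu_{t_j}\|\big).
$$
Integrating against $h_j$, which has mean zero, gives
$$
\|(I-A_{\widehat\rho})c_j\|\le\int_{I_j}\big(\|R_t\|+CN^{-1/5}\|\mu_t-\mu_{t_j}\|\big)\,dt=O_{L^2}\big(N^{-1/5}\ell^{3/2}N^{-1/2}\big).
$$
Together with (2.6), this yields $\|(I-A_{\widehat\rho})\Sigma_K\|_{\rm op}=O_{\mathbb P}(N^{-1/5})$. By (4.1) and Proposition 3.4(i), the largest eigenvalue of $N\widehat{\mathcal C}_K$ exceeds a positive constant with probability tending to one. Therefore
$$
\|(I-A_{\widehat\rho})\widehat e\|=O_{\mathbb P}(\eta^2). \tag{4.4}
$$

*The interaction potential.* By (4.4), the objective in step 4 equals $\eta\|W\|_s^2+O_{\mathbb P}(\eta^4)$ at $w=W$. Thus $\|\widehat W\|_s\le\|W\|_s+o_{\mathbb P}(1)$, and the residual at $\widehat W$ is $o_{\mathbb P}(1)$. Also $\operatorname{dist}(\widehat\rho,\mathcal M)=o_{\mathbb P}(1)$. Passing to a subsequence, we may assume that these errors and the left-hand side of (4.4) tend to zero almost surely.

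Fix such a realization. Every subsequence has a further subsequence along which $\widehat\rho\to\rho\in\mathcal M$, $\widehat e\rightharpoonup e$ and $\widehat W\rightharpoonup w$. Since $A_\rho$ is compact, (4.4) shows that $\widehat e\to e$ strongly. Hence $\|e\|=1$ and $e=A_\rho e$. Moreover, $\widehat W*\widehat e\to w*e$ boundedly and locally uniformly, so
$$
\sigma e+(w*e-\langle\rho,w*e\rangle)\rho=0 .
$$
The same equation holds for $W$, and $\rho>0$. Thus $(w-W)*e$ is constant. It vanishes at infinity, so it is zero.

Now $|e|\le C\rho$ has Gaussian tails. Its Fourier transform is therefore analytic, and nonzero almost everywhere. It follows that $w=W$. Weak convergence and $\limsup\|\widehat W\|_s\le\|W\|_s$ give convergence in $H^s$.

*The confining potential.* By (4.2), $\|\widehat\rho-\pi(\mu_0)\|\le N^{-1/5}$, while $\|\gamma_\eta\|_{H^{s+1}}$ is at most a power of $\log N$. The densities $\pi(\mu_0)$ are uniformly bounded in $C_b^2$ and uniformly positive on compact sets. Consequently,
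$$
\nabla\log(\gamma_\eta*\widehat\rho)-\nabla\log\pi(\mu_0)\to0
$$
locally uniformly. Finally, $-\sigma\nabla\log\pi(\mu_0)=\nabla V+\nabla W*\mu_0$, and $\nabla\widehat W*\widehat\rho-\nabla W*\mu_0\to0$ uniformly in probability. ∎

### 4.2 Optimality of the observation time

Let $P_N$ be the law of $(Y_t)_{t\le T}$, where $T\ge1$. Let $Q_m$ be the law of the stationary diffusion with generator $L_m$. This is also the law of a particle in a *non-interacting* system with confining potential $V+W*m$. Define the mixture $\overline Q_N=\mathbb E\,Q_{\mu_0^1}$.

We call two sequences of laws *separable* if, along a subsequence, some test between them has both error probabilities tending to zero. We will use the entropy inequality and a consequence of Girsanov's theorem:
$$
Q(E)\le\frac{\operatorname{KL}(Q|P)+\log2}{\log(1/P(E))},\qquad \operatorname{KL}(Q_m|Q_{m'})\le CT\|m-m'\|^2. \tag{4.5}
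$$

**Theorem 4.3.** *Let Assumption 1.1 hold.*

*(i) We have $\operatorname{KL}(\overline Q_N|P_N)\le CT^2/N$. In particular, if $T=O(\sqrt N)$, no test between $P_N$ and the non-interacting systems has uniformly vanishing errors.*

*(ii) Let Assumption 1.2 also hold. There is $\delta>0$ such that, for $T=O(\sqrt N)$ and $N'=\lfloor(1+\delta)N\rfloor$, the laws $P_N$ and $P_{N'}$ on $[0,T]$ are not separable. Hence $N$ cannot be estimated with vanishing relative error, even if $V$ and $W$ are known.*

*Proof.* (i) Start from $G_N$ and modify the dynamics as follows. Particle $1$ follows the generator $L_{\mu_0^1}$. The other particles follow (1.1) with the force exerted by particle $1$ removed. The path of particle $1$ then has law $\overline Q_N$.

The other particles form a reversible system. Their initial density with respect to its Gibbs measure is proportional to $Z(\mu^1)$, hence bounded. The argument for (2.4) thus gives $\mathbb E\|\mu^1_t-\mu^1_0\|^2\le Ct/N$ under the modified dynamics. By Girsanov's theorem, the entropy of the modified system relative to (1.1) is at most
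$$
C\int_0^T\Big(\frac tN+N\cdot\frac1{N^2}\Big)dt\le\frac{CT^2}N .
$$
Projection onto particle $1$ does not increase the entropy. The statement on tests follows from (4.5).

(ii) We compare $G_N$ and $G_{N'}$ by adding one particle at a time. Integrating out $x_{N+1}$ shows that the marginal of $G_{N+1}$ on the first $N$ particles has density proportional to $\exp(-\Phi(\mu)+O(N^{-1}))$ with respect to $G_N$, where
$$
\Phi(m)=-\log Z(m)-\frac1{2\sigma}\langle m,W*m\rangle .
$$
Direct calculation gives
$$
\sigma D\Phi(m)n=\langle\pi(m)-m,W*n\rangle,\qquad \sigma\Phi(m)=F(\pi(m))-\tfrac12\langle\pi(m)-m,W*(\pi(m)-m)\rangle .
$$
For $\mu$ near $\rho\in\mathcal M$, put $m=\rho_z+\lambda(z)\cdot e$. Then $\pi(m)=\rho_z$, and $\|m-\mu\|\le C\|R\|$ by (3.1). The two identities yield
$$
\Phi(\mu)-\sigma^{-1}\min F=f(z)+O(\|R\|^2).
$$
The function $\Phi$ is bounded on probability measures. A finite cover of $\mathcal M$, (2.1), and Lemmas 2.2 and 3.3 therefore give $\mathbb E|\Phi(\mu)-\sigma^{-1}\min F|\le C/N$. So the marginal of $G_{N+1}$ is within $C/N$ of $G_N$ in total variation. By iteration, the $N$-particle marginal of $G_{N'}$ is within $C\delta$ of $G_N$.

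Under $G_{N'}$, exchangeability implies that the empirical measures of the first $N$ particles and of all $N'$ particles differ by $O_{L^2}(N^{-1/2})$. By (4.5) and Pinsker's inequality,
$$
d_{\rm TV}(\overline Q_N,\overline Q_{N'})\le C\delta+C\sqrt{T/N}\le1/2
$$
for small $\delta$ and large $N$. If $P_N(E_N)\to0$ and $P_{N'}(E_N^c)\to0$, then (i) and (4.5) give $\overline Q_N(E_N)\to0$ and $\overline Q_{N'}(E_N^c)\to0$. This is a contradiction. ∎

*Remark 4.4.* Criticality cannot be dropped from Theorem 4.2. Suppose that $\mathcal M=\{\rho\}$ and that $\rho$ has no soft mode. The inverse function theorem, (2.1) and Lemma 2.2 give $\mathbb E\|\mu-\rho\|^2\le C/N$. Girsanov's theorem then gives $\operatorname{KL}(P_N|Q_\rho)\le CT/N$, so the interaction is invisible at least for $T=o(N)$.

## 5 Examples

### 5.1 Broken rotational symmetry

Let $d\ge2$, $V(x)=(|x|^2-1)^2$ and $W(x)=-e^{-|x|^2/2}$. As $\sigma\to0$, minimizers of $F$ accumulate only at minimizers of the energy $\langle\mu,V\rangle+\frac12\langle\mu,W*\mu\rangle$. These are the Dirac masses on the unit sphere. Hence, for small $\sigma$, no $\rho\in\mathcal M$ is rotation invariant.

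Differentiating (1.2) along a one-parameter group of rotations that does not fix $\rho$ produces a soft mode. Theorems 4.2 and 4.3 therefore apply at every sufficiently low temperature.

### 5.2 Two critical systems with the same equilibrium

The next example shows that the threshold for the potentials remains $\sqrt N$ when $N$ is given and the system is known to be critical.

**Proposition 5.1.** *In dimension one, there are two pairs $(V,W)$ satisfying Assumptions 1.1 and 1.2, with different $W$ and different $V'$, whose laws $P_N$ are not separable when $T=O(\sqrt N)$.*

*Proof.* Let $\rho=\frac12\mathcal N(-1,\varepsilon^2)+\frac12\mathcal N(1,\varepsilon^2)$ and $b\in\{1,2\}$. Write $e^{-b(x-y)^2}=(\phi(x),\phi(y))$, where $\phi$ is the feature map into the reproducing kernel Hilbert space. Let $\bar\phi$ be $\phi$ centered under $\rho$. Let $\vartheta$ be the largest eigenvalue of its covariance, with unit eigenvector $h_0$. We claim that, for small $\varepsilon$,
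$$
\Lambda(h):=\log\int e^{(h,\bar\phi)}d\rho\le\tfrac12\vartheta|h|^2-c\min\{|h|^4,1\}. \tag{5.1}
$$
For large $|h|$ this follows from $\Lambda(h)\le2|h|$. At $\varepsilon=0$ we have $\Lambda(h)=\log\cosh(\sqrt\vartheta\,(h,h_0))$, so uniform convergence gives (5.1) on bounded sets away from the origin.

Near the origin, write $h=th_0+h'$ with $h'\perp h_0$. For small $\varepsilon$ the top eigenvalue is simple, and $(h_0,\bar\phi)$ is an odd function by symmetry and continuity. Its third cumulant vanishes, and its fourth cumulant has a negative limit. The component of $\bar\phi$ orthogonal to $h_0$ tends to zero in every $L^p(\rho)$ with $p<\infty$. The cumulant expansion and $2t^2|h'|\le t^4+|h'|^2$ give
$$
\Lambda(h)\le\tfrac12\vartheta t^2-ct^4+o_\varepsilon(1)(t^4+|h'|^2)+C|h|^5 .
$$
This proves (5.1).

Fix one such $\varepsilon$ for both values of $b$. Set $W(x)=-(\sigma/\vartheta)e^{-bx^2}$ and $V=-\sigma\log\rho-W*\rho$. With $y=\int\phi\,d(\mu-\rho)$, the Donsker–Varadhan inequality at $h=y/\vartheta$ gives
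$$
\sigma^{-1}(F(\mu)-F(\rho))=\operatorname{KL}(\mu|\rho)-\frac{|y|^2}{2\vartheta}\ge c|y|^4 .
$$
Thus $\mathcal M=\{\rho\}$, and $(h_0,\bar\phi)\rho$ is a soft mode. The functions $\varphi_a$ lie in the reproducing kernel Hilbert space, so $|z|\le C|y|$ and $f(z)\ge c|z|^4$.

Lemmas 2.2 and 3.3, together with (2.1) and (3.1), now give $\mathbb E\|\mu-\rho\|^2\le CN^{-1/2}$. By (4.5) and convexity, $\operatorname{KL}(Q_\rho|\overline Q_N)\le CT/\sqrt N$. Combining this with Theorem 4.3(i), we find that $P_N(E_N)\to0$ implies $Q_\rho(E_N)\to0$. The law $Q_\rho$ is the same for $b=1$ and $b=2$, so the two systems are not separable. ∎

## 6 Conclusion

We showed that one trajectory of a critical mean-field system determines the confining potential, the interaction potential and the number of particles, and that the required observation time has the sharp scale $\sqrt N$. The self-consistency equation alone cannot separate the two potentials. Its linearization can, and at criticality a solution of the linearized equation is visible in the slow fluctuations of any single particle.

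The analysis has three limitations. It proves consistency but gives no rates, which for $W$ will depend on the ill-posedness of deconvolution by the soft mode. It assumes a stationary system and a rapidly decaying interaction. Finally, the tuning in Algorithm 1 is designed to cover all degeneracies and is not intended for practical sample sizes. It would be interesting to develop a practical version for simple critical points, to allow chaotic initial conditions, and to determine how the threshold grows as the system moves away from criticality.

## References

[All66] D. W. Allan, Statistics of atomic frequency standards, *Proc. IEEE* 54 (1966).

[Ati70] M. F. Atiyah, Resolution of singularities and division of distributions, *Comm. Pure Appl. Math.* 23 (1970).

[Bol87] E. Bolthausen, Laplace approximations for sums of independent random vectors II: Degenerate maxima and manifolds of maxima, *Probab. Theory Related Fields* 76 (1987).

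[CD12] F. Collet and P. Dai Pra, The role of disorder in the dynamics of critical fluctuations of mean field models, *Electron. J. Probab.* 17 (2012).

[CGL24] F. Comte, V. Genon-Catalot and C. Larédo, Nonparametric moment method for scalar McKean–Vlasov stochastic differential equations, preprint (2024).

[Cha07] S. Chatterjee, Stein's method for concentration inequalities, *Probab. Theory Related Fields* 138 (2007).

[Daw83] D. A. Dawson, Critical dynamics and fluctuations for a mean-field model of cooperative behavior, *J. Stat. Phys.* 31 (1983).

[DH22] L. Della Maestra and M. Hoffmann, Nonparametric estimation for interacting particle systems: McKean–Vlasov models, *Probab. Theory Related Fields* 182 (2022).

[DP22] P. De Lellis and M. Porfiri, Inferring the size of a collective of self-propelled Vicsek particles from the random motion of a single unit, *Commun. Phys.* 5 (2022).

[Ebe16] A. Eberle, Reflection couplings and contraction rates for diffusions, *Probab. Theory Related Fields* 166 (2016).

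[GLS26] N. Gantert, M. Löwe and K. Schnappinger, When does propagation of chaos in the critical Curie–Weiss model stop?, arXiv:2609.02464.

[LZ88] T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, *Astérisque* 157–158 (1988).

[NPK26] O. Nash, G. A. Pavliotis and N. Kantas, Likelihood-based inference for multi-species stochastic interacting particle systems, arXiv:2612.03975.

[NPR25] R. Nickl, G. A. Pavliotis and K. Ray, Bayesian nonparametric inference in McKean–Vlasov models, *Ann. Statist.* 53 (2025).

[PZ22] G. A. Pavliotis and A. Zanoni, Eigenfunction martingale estimators for interacting particle systems and their mean field limit, *SIAM J. Appl. Dyn. Syst.* 21 (2022).

[PZ24] G. A. Pavliotis and A. Zanoni, A method of moments estimator for interacting particle systems and their mean field limit, *SIAM/ASA J. Uncertain. Quantif.* 12 (2024).

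[PZ25] G. A. Pavliotis and A. Zanoni, A Fourier-based inference method for learning interaction kernels in particle systems, arXiv:2505.05207.

[SKP26] L. Sharrock, N. Kantas and G. A. Pavliotis, Efficient online learning in interacting particle systems, arXiv:2602.20875.

[Wat09] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[ZMA05] L. Zhang, P. A. Mykland and Y. Aït-Sahalia, A tale of two time scales: Determining integrated volatility with noisy high-frequency data, *J. Amer. Statist. Assoc.* 100 (2005).
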